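# Computing Sums over Bursty Multiple Access Channels with a Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Mohajer and Suh determined the degrees of freedom (DoF) of a $K$-user bursty Gaussian multiple access channel with a relay, whose receiver decodes every message. We ask how fast this network can deliver just the sum of the messages. Each user has $M$ antennas, is active with probability $p$, and knows only its own activity so far. The receiver and the relay have $N$ and $L$ antennas. For independent traffic, fixed $p,M,N,L$ and uniformly well-conditioned channels, we prove that the computation capacity is
$$(1+o(1))\,\min(M,N+L)\,\log\frac1{1-p}\,\Big(1+\frac{\log P}{\log K}\Big)$$
as $K$ and the power $P$ grow at arbitrary relative speeds. The converse covers all codes. We then allow a relay of any size. For single-antenna users, generic channels and independent traffic with $p\le\frac12$, the computation DoF $d$ satisfies $\frac1d\ln\frac1{1-p}=\ln(1+\frac{pK}{N+L})$ up to an additive error of at most $4$. Finally, for fixed $p$ and antenna numbers and generic channels, we find the order of $d$ when users foresee their own activity, and its leading constant when a shared random activity level correlates them.

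## I. Introduction

In a bursty multiple access channel (MAC), users transmit only at random times that they do not control. Kim, Mohajer and Suh [1] showed that a relay increases the DoF of such a channel, and that the cut-set bound is tight. One of their motivating applications is a hub that averages the readings of many temperature sensors.

That hub needs only a sum. Decoding all the messages, as in [1], delivers the sum with at most $N/K$ DoF. Users that are always active do far better by adding their signals in the air [2], [3]. Bursty users cannot do this directly, since each slot carries a sum over a different subset and no user knows that subset. We determine what this costs, and how much of the cost a relay can recover.

### A. Example and Key Idea

**Example 1.** Two users hold the binary numbers $a_1a_2a_3$ and $b_1b_2b_3$, and the channel adds its inputs without noise. Bit $t$ is released at time $t$. An active user sends all its released but unsent bits as one binary number.

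- Time 1: Both users are active, and $y_1=a_1+b_1$.
- Time 2: Only the first user is active, and $y_2=a_2$.
- Time 3: Both users are active, and $y_3=a_3+(2b_2+b_3)$.

The desired sum is $4y_1+2y_2+y_3$. Place value aligns the late bit $b_2$ with $a_2$ without any coordination.

Now suppose that $K$ independent users release $R$ bits per complex slot, and let $q=1-p$. The slowest user waits about $j=\log K/\log(1/q)$ slots. Such a wait has probability $q^j=1/K$, and clearing the backlog takes energy about $2^{Rj}$. The power constraint therefore suggests $R\approx\log(KP)/j$. Our main result is that this rate is achievable and, to first order, optimal.

### B. Main Contribution

Theorem 1 establishes this law for independent traffic, fixed $p$ and antenna numbers, and well-conditioned channels. It rests on a converse, Theorem 2, that holds for every $K$ and $P$. The converse finds one user whose signal is nearly hidden by the others and adds many imaginary copies of that user. In each slot the idle copies can change nothing, which limits how fast their sum can become decodable.

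The same method gives three further DoF results for generic channels:

- Theorem 3 treats relays of arbitrary size, for single-antenna users with independent traffic and $p\le\frac12$.
- Theorem 4 measures the value of knowing one's own activity $w$ slots ahead, for independent traffic.
- Theorem 5 treats traffic driven by a shared random activity level.

### C. Practical Implications

Take independent single-antenna sensors that are active half of the time and have bounded channel gains. As their number grows, the limiting computation rate is at most one bit per slot, for any fixed power and any fixed relay. Section VI compares the remedies.

### D. Related Work

Linear coding for sums goes back to Körner and Marton [4], and was brought to MACs by Nazer and Gastpar [2], [3]. Jeon, Wang and Gastpar [5] studied computation over fading MACs with global channel knowledge. Jeon and Jung [6] obtained a rate that does not vanish with $K$ by scheduling the sensors with the strongest channels. Such coordination is unavailable in the model of [1].

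The closest work is that of Khisti, Hern and Narayanan [7] on the two-user binary erasure MAC. With state feedback, they use an uncoded phase followed by a multiple access code, and their upper bound reveals one message to the receiver. Our scheme for Theorem 3 borrows this two-phase structure. In our setting, revealing messages in this way gives the cut-set bound, which is loose by an unbounded factor.

Several of our ingredients are classical. The power calculation above is the second-moment condition familiar from control over erasure channels [8]. The converse uses the Kaimanovich–Vershik inequality [9] and a Frullani integral. The lookahead scheme uses coding for defective memories [10].

## II. Problem Formulation

We use the channel of [1]:
$$Y_t=\sum_k\mathbf H_kS_{kt}X_{kt}+\mathbf H_RX_{Rt}+Z_t,\qquad Y_{Rt}=\sum_k\mathbf H_{Rk}S_{kt}X_{kt}+Z_{Rt}.$$
Here $X_{kt}\in\mathbb C^M$, $Y_t\in\mathbb C^N$ and $X_{Rt},Y_{Rt}\in\mathbb C^L$. All noise entries are independent $\mathcal{CN}(0,1)$. The matrices are fixed and known. Each node has expected power at most $P$, averaged over the block. Write
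$$D=N+L,\qquad \mu=\min(M,D),\qquad \mathbf G_k=\begin{bmatrix}\mathbf H_k\\ \mathbf H_{Rk}\end{bmatrix}.$$

Let $\Lambda_1,\Lambda_2,\dots$ be i.i.d. activity levels in $[0,1]$ with mean $p\in(0,1)$. Given these levels, the states $S_{kt}$ are independent $\mathsf{Bern}(\Lambda_t)$. The two extremes studied in [1] are *independent traffic*, $\Lambda\equiv p$, and fully dependent traffic, $\Lambda\sim\mathsf{Bern}(p)$. Put
$$q=1-p,\qquad \lambda=\ln\frac1q,\qquad \gamma=\mathbb E\ln\frac1{1-\Lambda}.$$

The messages $W_k$ are independent and uniform on $\{0,\dots,2^m-1\}$. A message can hold a long list of readings, each padded with $\lceil\log K\rceil$ zeros. Over $n$ slots the encoders are
$$X_{kt}=f_{kt}\big(W_k,S_k^{\min(t+w,n)}\big),\qquad X_{Rt}=f_{Rt}(Y_R^{t-1},\boldsymbol S^t),$$
where $\boldsymbol S_t=(S_{1t},\dots,S_{Kt})$. The *lookahead* $w$ is $0$, as in [1], unless stated otherwise.

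The receiver must recover the integer $\sum_kW_k$ from $(Y^n,\boldsymbol S^n)$. The *computation capacity* $C$ is the supremum of the rates $m/n$ achievable with vanishing error probability. The *computation DoF* is $d=\limsup_{P\to\infty}C/\log P$, where $\log$ has base $2$. Giving the receiver the relay's observations and all messages but one yields the cut-set bound
$$d\le p\mu.\tag{1}$$

We call the channel *$\sigma$-regular* if the following hold:

- $\|\mathbf G_k\|\le\sigma$ for every $k$.
- The first $\mu$ rows of each $\mathbf G_k$ have a right inverse of norm at most $\sigma$.
- If $L\ge1$, then $\|\mathbf H_R\|\ge1/\sigma$.

It is *regular* if it is $\sigma$-regular for some $\sigma$, which may depend on $K$. Generic channels are regular.

## III. Main Results

**Theorem 1.** *Fix $p,M,N,L,\sigma$, and let the traffic be independent. As $K,P\to\infty$ at arbitrary relative speeds, uniformly over $\sigma$-regular channels,*
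$$C=(1+o(1))\,\mu\,\log\frac1q\,\Big(1+\frac{\log P}{\log K}\Big).$$
*Moreover, $\limsup_{K\to\infty}C\le\mu\log(1/q)$ for every fixed $P$.*

*Proof:* The users run the scheme of Example 1 on $\mu$ antennas and drop any bit that has waited too long. An outer code, linear modulo a prime, corrects the noise and the dropped bits. The converse follows from Theorem 2. Appendix B gives the details. ∎

Let $\mathcal H_g=1+\frac12+\dots+\frac1g$.

**Theorem 2.** *For every $K$, $P$, lookahead $w$, law of $\Lambda$, and channel with $\max_k\|\mathbf G_k\|\le\sigma$,*
$$C\le\log\Big(1+\frac{2\sigma^2KP}{pq^{w+1}}\Big)\cdot\min_{1\le g\le K}\frac{(w+1)\mu\gamma+gD/K}{\mathcal H_g}.\tag{2}$$

*Proof:* See Appendix A. ∎

## IV. Gain Scalabilities

### A. Scalability with the Number of Relay Antennas

By Theorem 1, a relay of fixed size asymptotically multiplies the capacity by $\min(M,N+L)/\min(M,N)$. In particular, it gives no first-order gain when $M\le N$. The next theorem shows how large it must be to help single-antenna users.

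**Theorem 3.** *Let $M=1$, and let the traffic be independent with $p\le\frac12$. Suppose that every square submatrix of $[\mathbf G_1\cdots\mathbf G_K]$ is nonsingular, and that $\mathbf H_R\ne0$ if $L\ge1$. Put $\rho=pK/(N+L)$. Then, for all $K$, $N$ and $L$,*
$$\ln(1+\rho)-2\ \le\ \frac{\lambda}{d}\ \le\ \ln(1+\rho)+4.$$

*Proof:* See Appendix C. ∎

Together with (1), this gives $d=\Theta(p/\ln(2+\rho))$ with absolute constants. Thus $d$ is within a constant factor of the cut-set bound if and only if $N+L=\Omega(pK)$. For fixed $p$ and $N$, a relay with $\lfloor K^a\rfloor$ antennas, $0<a<1$, multiplies $d$ by a factor tending to $1/(1-a)$.

### B. Scalability with the Lookahead

**Theorem 4.** *Let the traffic be independent and the channel regular. For all $K\ge2$ and $w\ge0$,*
$$d=\Theta\Big(\min\Big(1,\frac{w+1}{\ln K}\Big)\Big),$$
*with constants depending only on $p,M,N,L$. If these four parameters are fixed, $M\le N$ and $w/\ln K\to\infty$, then $d$ tends to the cut-set bound $pM$.*

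*Proof:* See Appendix D. ∎

Users can therefore avoid the logarithmic loss without learning anything about one another.

## V. Computation Rates When User Traffic Is Correlated

**Theorem 5.** *Fix $M,N,L$ and the law of $\Lambda$. For regular channels,*
$$\lim_{K\to\infty}d\,\ln K=\mu\,\mathbb E\ln\frac1{1-\Lambda},$$
*where the right side may be infinite.*

*Proof:* See Appendix E. ∎

By Jensen's inequality, $\gamma\ge\lambda$, with equality only when $\Lambda\equiv p$. Within this family, independent traffic is therefore asymptotically the worst for computation. For example, a level uniform on $[0,1]$ raises the constant from $\ln2$ to $1$ at the same mean activity. When $\gamma<\infty$, the limiting factor gained from a fixed relay does not depend on the correlation.

## VI. Practical Implications

Consider independent single-antenna sensors with generic channels and a fixed $p\le\frac12$. To keep the DoF bounded away from zero with a relay alone, the number of antennas must grow linearly in $K$. With a fixed number of antennas, a lookahead of order $\log K$ is necessary and sufficient. When burstiness comes from a random access protocol, this lookahead is easy to provide, because each sensor can draw its access decisions in advance.

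## VII. Conclusion

We found the first-order computation capacity of the bursty MAC with a relay under independent traffic, and quantified the effects of relay size, lookahead and shared activity on the DoF. We have not determined the exact many-user limit at fixed power, the leading constant for a fixed positive lookahead, or the DoF under arbitrary joint traffic laws.

## Appendix A: Proof of Theorem 2

We may assume $\gamma<\infty$. Fix a code with error probability $P_e$, and put $\phi=1+mP_e$.

### A. Notation

We work in the group $\mathbb Z_{2^m}\times(\mathbb C^D)^n$. We call the first coordinate the *label* and the other $n$ coordinates the *slots*. Entropies are taken with respect to counting measure times Lebesgue measure.

All entropies and mutual informations are conditioned on all traffic states. We write $h_S$ for an entropy given a particular value of the states, and $h=\mathbb Eh_S$. These are finite, because the messages take finitely many values and every slot contains Gaussian noise.

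Let $\tilde Z_t=(Z_t,Z_{Rt})$. For $B\subseteq[K]=\{1,\dots,K\}$, define
$$\xi_k=(W_k,\mathbf G_kS_{k1}X_{k1},\dots,\mathbf G_kS_{kn}X_{kn}),\qquad V_B=(0,\tilde Z_1,\dots,\tilde Z_n)+\sum_{k\in B}\xi_k.$$
Given the states, these summands are independent. Let $V_B^n$ denote the slots of $V_B$, and put
$$I(B)=I(W_B;V_B^n)=h(V_B^n)-nD\log\pi e.$$
Then $I(B)-I(B\setminus k)=I(W_k;V_B^n)\ge0$. Independence of the messages and the Gaussian maximum entropy bound give
$$\sum_{k\in B}\big[I(B)-I(B\setminus k)\big]\le I(B)\le nD\log(1+\sigma^2KP).\tag{3}$$

The states and $V_{[K]}^n$ determine the relay's inputs, and hence $Y^n$. Applying Fano's inequality and then conditioning on the messages outside $B$, we get
$$H(\text{label of }V_B\mid V_B^n)\le\phi\quad\text{for every }B.\tag{4}$$

### B. Copies of one user

Fix $B$, a user $k\in B$ and an integer $g\ge1$. Put $U=V_{B\setminus k}$. By (4),
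$$\varepsilon:=h(U+\xi_k)-h(U)\le I(B)-I(B\setminus k)+\phi.\tag{5}$$

Introduce $g$ *clones* of user $k$. Each uses the encoder and channel matrix of user $k$, with a fresh uniform message and fresh states drawn from the same levels $\Lambda_t$. The clones' states are added to the conditioning.

For $0\le t\le n$, let $\eta_i^t$ be the vector $\xi$ that clone $i$ would produce if all its states after time $t$ were replaced by $0$. For $T\subseteq[g]$, put $\eta_T^t=\sum_{i\in T}\eta_i^t$.

Let $E_t\subseteq(\mathbb C^D)^n$ consist of the vectors that vanish outside slots $t-w,\dots,t$ and whose slots lie in the range of $\mathbf G_k$. The following properties hold.

1. All slots of $\eta_i^0$ vanish, and $\eta_i^n$ is the clone's true vector.
2. If clone $i$ is idle at time $t$, then $\eta_i^t=\eta_i^{t-1}$.
3. In all cases $\eta_i^t-\eta_i^{t-1}\in\{0\}\times E_t$. Indeed, slots before $t-w$ do not depend on state $t$, and slots after $t$ vanish in both vectors.

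Let $\Pi_t$ project the slots orthogonally onto $E_t$. Let $\Pi_t^\perp$ return the label and the component orthogonal to $E_t$. Define
$$\psi_t(T)=h_S\big(\Pi_t(U+\eta_T^{t-1})\,\big|\,\Pi_t^\perp(U+\eta_T^{t-1})\big)-\dim E_t\cdot\log\pi e.$$
Conditioning on all messages leaves only noise, so $\psi_t(T)\ge0$.

**Lemma 1.** *Suppose that constants $\alpha_t$ satisfy $\mathbb E[\psi_t(T)\mid\Lambda_t]\le\alpha_t$ for all $t$ and $T$. Then*
$$(m-\phi)\,\mathcal H_g\le g\varepsilon+\gamma\sum_{t=1}^n\alpha_t.$$

*Proof:* We follow the entropy of $U+\eta_T^t$ from $t=0$ to $t=n$.

*Step 1: The endpoints.* If $T\neq\emptyset$, the label of $\eta_T^0$ is uniform and independent of $U$. Writing $U^n$ for the slots of $U$ and using (4),
$$h(U+\eta_T^0)=m+h(U^n)\ge m+h(U)-\phi.$$
At the other end, add the clones one at a time. For $i\notin T'$, data processing gives the inequality of [9]:
$$h(U+\eta_{T'}^n+\eta_i^n)-h(U+\eta_{T'}^n)=I(\eta_i^n;U+\eta_{T'}^n+\eta_i^n)\le I(\eta_i^n;U+\eta_i^n)=\varepsilon.$$
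The last equality holds because $U$ does not depend on the states of user $k$, and a clone has the same joint law with the other users as user $k$ does. Hence $h(U+\eta_T^n)\le h(U)+|T|\varepsilon$, and
$$(m-\phi)\mathbf 1\{T\ne\emptyset\}-|T|\varepsilon\le\sum_{t=1}^n\big[h(U+\eta_T^{t-1})-h(U+\eta_T^t)\big].\tag{6}$$

*Step 2: One slot.* Let $\mathcal A_t$ be the set of clones active at time $t$. By property 3, $U+\eta_T^{t-1}$ and $U+\eta_T^t$ have the same image under $\Pi_t^\perp$. The chain rule gives
$$h_S(U+\eta_T^{t-1})-h_S(U+\eta_T^t)=\psi_t(T)-\Big[h_S\big(\Pi_t(U+\eta_T^t)\mid\Pi_t^\perp(U+\eta_T^t)\big)-\dim E_t\cdot\log\pi e\Big].$$
Conditioning further on the messages of the clones in $T\cap\mathcal A_t$ can only decrease the bracket. Their vectors are then known and can be subtracted. By property 2, what remains is $U+\eta_{T\setminus\mathcal A_t}^{t-1}$, which is independent of those messages. Therefore
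$$h_S(U+\eta_T^{t-1})-h_S(U+\eta_T^t)\le\psi_t(T)-\psi_t(T\setminus\mathcal A_t).\tag{7}$$

*Step 3: Thinning.* Let $T_\theta$ contain each clone with probability $\theta$, independently of everything else. Put
$$F_t(\theta)=\mathbb E[\psi_t(T_\theta)\mid\Lambda_t]\in[0,\alpha_t].$$
The function $\psi_t(\cdot)$ depends only on the states of the users in $B\setminus k$ and on the clones' states before time $t$. Given $\Lambda_t$, the set $\mathcal A_t$ is independent of these states and contains each clone independently with probability $\Lambda_t$. Thus
$$\mathbb E[\psi_t(T_\theta\setminus\mathcal A_t)\mid\Lambda_t]=F_t\big((1-\Lambda_t)\theta\big).$$
Averaging (6) and (7) over $T_\theta$ gives
$$(m-\phi)\big(1-(1-\theta)^g\big)-\theta g\varepsilon\le\sum_t\mathbb E\big[F_t(\theta)-F_t((1-\Lambda_t)\theta)\big].\tag{8}$$

*Step 4: Integration.* For $0<a<1$, a change of variable gives
$$\int_a^1\big[F_t(\theta)-F_t((1-\Lambda_t)\theta)\big]\frac{d\theta}\theta=\int_{1-\Lambda_t}^1F_t(\theta)\frac{d\theta}\theta-\int_{a(1-\Lambda_t)}^aF_t(\theta)\frac{d\theta}\theta\le\alpha_t\ln\frac1{1-\Lambda_t}.$$
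Integrate (8) against $d\theta/\theta$ over $[a,1]$ and let $a\to0$. Since $\int_0^1(1-(1-\theta)^g)\,d\theta/\theta=\mathcal H_g$, the lemma follows. ∎

### C. Completing the proof

Let $c$ be the logarithmic factor in (2). Take $B=[K]$ and $g\le K$. By (3) and (5), some user $k$ has $\varepsilon\le nDc/K+\phi$.

To choose $\alpha_t$, put $P_{ls}=\mathbb E\|X_{ls}\|^2$. We bound the mean energy that each summand of $U+\eta_T^{t-1}$ contributes to a slot $s\le t$, given $\Lambda_t$.

- For a real user $l$, conditioning on $\Lambda_t$ changes the law of its state sequence by a likelihood ratio of at most $1/(pq)$. It contributes at most $\sigma^2P_{ls}/(pq)$.
- A clone contributes nothing to slot $t$. In a slot $s<t$, its truncated signal equals its true signal whenever it is idle at times $t,\dots,t+w-1$. This event has probability at least $q^w$. Both the event and $\Lambda_t$ are independent of the truncated signal. The clone therefore contributes at most $\sigma^2P_{ks}/q^w$.

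Given the states, variances add. The mean signal variance in slot $s$ is thus at most
$$v_s=\frac{\sigma^2}{pq^{w+1}}\Big(\sum_lP_{ls}+KP_{ks}\Big).$$
The space $E_t$ has at most $\mu$ dimensions per slot. By the Gaussian maximum entropy bound and Jensen's inequality, we may take
$$\alpha_t=\mu\sum_{s=\max(1,t-w)}^t\log(1+v_s).$$
Concavity and the power constraint give $\sum_t\alpha_t\le(w+1)\mu nc$. Apply Lemma 1, divide by $n$, and let $n\to\infty$ with $P_e\to0$. This proves (2). ∎

## Appendix B: Proof of Theorem 1

### A. Converse

In (2), take $w=0$, $\gamma=\lambda$ and $g=\lfloor K/\ln K\rfloor$. Then $\mathcal H_g\sim\ln K$ and $gD/K\to0$. Hence $C\le(1+o(1))\mu\lambda\log(KP)/\ln K$, whether $P$ is fixed or growing. Since $\lambda/\ln K=\log(1/q)/\log K$, both upper bounds follow.

### B. A scheme for one real stream

Let the relay be silent, and let each user precode with the right inverse in the definition of regularity. The first $\mu$ of the $D$ receiving antennas then provide $2\mu$ real *streams*
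$$y_t=\sum_kS_{kt}x_{kt}+z_t,\qquad z_t\sim\mathcal N(0,\tfrac12).$$
Split each message into $2\mu$ blocks of $b$ bits, one per stream. The integer sums of corresponding blocks determine $\sum_kW_k$.

Fix $\delta\in(0,1)$ and an integer deadline $j\ge1$. Put
$$\Delta=P^{\delta/4},\qquad r=\frac{1-\delta}2\Big(\log\frac1q+\frac{\log P}j\Big).\tag{9}$$
Let $\nu_t$ be the integer nearest to $z_t/\Delta$. Its entropy $H(\nu)$ tends to $0$ as $P\to\infty$. Let $J$ be the number of users idle throughout $j$ given slots, and put $\beta=\mathbb E\log(1+J)$.

**Lemma 2.** *For any law of $\Lambda$, and for $P$ above a threshold depending only on $p,\delta,\mu,\sigma$, each stream can compute sums at every rate below*
$$r(1-2\beta)-2H(\nu).$$
*The decoder needs only the states and one statistic of at most $rn$ bits computed from $y^n$.*

*Proof:* Let $\ell=\lfloor r(n-j+1)\rfloor$. Choose a prime $Q\in(2^{\ell-1},2^\ell]$ and a common multiplier $A$ uniform on $\mathbb Z_Q$. User $k$ maps its block $W_k'$ to
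$$u_k=AW_k'\bmod Q=\sum_{i=1}^\ell u_{ki}2^{\ell-i},\qquad u_{ki}\in\{0,1\}.$$
Bit $i$ is released at time $t_i=\lceil i/r\rceil$. It is sent in the user's first active slot in $[t_i,t_i+j-1]$, and is dropped if there is none. With $\tau(t)=\min(\ell,\lfloor rt\rfloor)$, the signal is
$$x_{kt}=\Delta\sum_{i\text{ sent at }t}u_{ki}2^{\tau(t)-i}\in\Delta\mathbb Z.$$

*Power.* Suppose that the oldest bit sent at time $t$ was released at time $t-a$. Its index exceeds $r(t-a-1)$, so $x_{kt}\le2\Delta2^{r(a+1)}$. The user was also idle in the preceding $a$ slots, which has probability $q^a$. Therefore
$$\mathbb Ex_{kt}^2\le\frac{4\Delta^2}q\sum_{a=1}^j(q4^r)^a\le\frac{4P^{1-\delta/2}}{q(1-q^\delta)},$$
because $(q4^r)^a=q^{\delta a}P^{(1-\delta)a/j}$. The total transmit power is at most $2\mu\sigma^2$ times this. It is below $P$ for large $P$, uniformly in $K$, $j$ and $A$.

*Decoding.* Round $y_t/\Delta$ to the nearest integer $\hat y_t$. The statistic is the residue modulo $Q$ of
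$$\Sigma=\sum_t2^{\ell-\tau(t)}\hat y_t=\sum_ku_k+\sum_t2^{\ell-\tau(t)}\nu_t-\sum_i2^{\ell-i}\omega_i.\tag{10}$$
Here $\omega_i$ is the sum of the dropped bits in position $i$. It lies in $\{0,\dots,J_i\}$, where $J_i$ is the number of users idle throughout $[t_i,t_i+j-1]$.

With probability tending to $1$, the sequence $\nu^n$ lies in a fixed typical set of size $2^{nH(\nu)+o(n)}$. Each $J_i$ is distributed as $J$, and those with disjoint windows are independent. By Chebyshev's inequality, $\sum_i\log(1+J_i)\le\ell\beta+o(n)$ with probability tending to $1$. On these two events, $\Sigma-\sum_ku_k$ lies in a set $\mathcal E$ that is determined by the states alone and satisfies
$$|\mathcal E|\le2^{n(H(\nu)+r\beta)+o(n)}.$$

The decoder seeks the unique integer $x\in[0,K2^b)$ with $\Sigma-Ax\in\mathcal E$ modulo $Q$. A wrong solution requires $Ae\in\mathcal E-\mathcal E$ modulo $Q$ for some $0<|e|<K2^b$. At the stated rates, $K2^b<Q$ for large $n$, so each $Ae$ is uniform. A wrong solution thus has probability at most $2K2^b|\mathcal E|^2/Q$, which tends to $0$. Some fixed $A$ does at least as well as the average. ∎

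### C. Achievability

Take $j=\lceil(1+\delta)\ln K/\lambda\rceil$. Then $\beta\le\mathbb EJ=Kq^j\le K^{-\delta}$. Since $r$ is bounded away from zero, Lemma 2 gives total rate $(1-o(1))2\mu r$.

For the streams received at the relay, the relay afterwards sends the statistics to the receiver while the users are silent. With a point-to-point code, this lengthens the block by a fraction that can be taken arbitrarily close to
$$\frac{2\mu r}{\log(1+P/\sigma^2)}.\tag{11}$$
This fraction tends to $0$ as $K,P\to\infty$. Substituting $j$ into (9) and letting $\delta\to0$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

### A. Achievability

Run the scheme of Lemma 2 for $n$ slots on the two streams of the receiver's first antenna. By the law of large numbers, each user drops at most $2rq^jn+o(n)$ bits with probability tending to $1$. Their positions are determined by the states.

In a second phase, the users send their dropped bits as ordinary MAC messages to whichever of the receiver and the relay has more antennas. That node has $D'\ge D/2$ antennas. With random Gaussian codebooks, whose average error probability does not depend on the message distribution, the DoF constraint on any $s$ users is $\mathbb E\min(\mathsf{Bin}(s,p),D')$. This is the relay-free case of [1, Theorem 1]. For $X\sim\mathsf{Bin}(s-1,p)$,
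$$\mathbb E\min(\mathsf{Bin}(s,p),D')=sp\,\mathbb E\min\Big(1,\frac{D'}{1+X}\Big)\ge sp\,\mathbb E\frac{D'}{D'+X}\ge\frac{sp}{1+2\rho},$$
where the last step is Jensen's inequality. Every user therefore gets DoF $p/(1+2\rho)$.

The decoding node computes the last term of (10) modulo $Q$ for both streams. If it is the relay, it forwards these two residues in a third phase, at one DoF. The receiver removes that term, so the proof of Lemma 2 applies with $\beta=0$.

Let $P\to\infty$ and then $\delta\to0$. Per $\log P$ computed bits, the three phases take at most $j$, $q^j(1+2\rho)/p$ and $1$ slots. Choose $j=\lceil\ln(1+2\rho)/\lambda\rceil$. Since $\lambda\le\ln2$ and $\lambda/p\le2\ln2$,
$$\frac\lambda d\le\ln(1+2\rho)+2\lambda+\frac\lambda p\le\ln(1+\rho)+5\ln2<\ln(1+\rho)+4.$$

### B. Converse

If $K<2D$, then $\rho<1$ and the claim is trivial. Assume $K\ge2D$. We apply Lemma 1 to every set $B$ of at least $D$ users. Below, $O(\cdot)$ hides constants independent of $n$ and $P$.

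For $k\in B$, let $\pi_k$ project $\mathbb C^D$ onto the line spanned by $\mathbf G_k$, and let $\pi_k^\perp$ project onto its orthogonal complement. Slots $t,\dots,n$ of $\eta_T^{t-1}$ vanish. Dropping the earlier slots and the label from the conditioning gives
$$\mathbb E\psi_t(T)+\log\pi e\le h(\pi_kU_t\mid\pi_k^\perp U_t,U_{>t})\le h(\pi_kV_{B,t}\mid\pi_k^\perp V_{B,t},V_{B,>t}).$$
The second inequality holds because conditioning its right side on $W_k$ yields its left side. Let $\alpha_t(B,k)$ be the rightmost expression minus $\log\pi e$.

The vectors $\mathbf G_k$ of any $D$ users in $B$ form a basis. Expand $V_{B,t}=\sum_k\zeta_k\mathbf G_k$ in it. Summing over these $D$ users and using the chain rule,
$$\sum_k\alpha_t(B,k)=\sum_kh\big(\zeta_k\mid(\zeta_l)_{l\ne k},V_{B,>t}\big)+O(1)\le h(V_{B,t}\mid V_{B,>t})+O(1).$$
Sum over $t$ and average over the choice of the $D$ users. This shows that the average of $\sum_t\alpha_t(B,k)$ over $k\in B$ is at most $I(B)/D+O(n)$.

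Let $I_s$ be the average of $I(B)$ over the sets of size $s$. Averaging Lemma 1 and (5) over $B$ and $k$ gives, for $D\le s\le K$ and every $g\ge1$,
$$(m-\phi)\mathcal H_g\le g(I_s-I_{s-1}+\phi)+\lambda I_s/D+O(n).$$

We already know that $d>0$. Choose codes with $P\to\infty$, $m/(n\log P)\to d$ and $\phi/m\to0$. By (3), along a subsequence each $\lambda I_s/(Dm)$ has a limit $x_s$, and $0\le x_0\le\dots\le x_K\le\lambda/d$. The limits satisfy
$$\mathcal H_g\le\frac{gD}\lambda(x_s-x_{s-1})+x_s.$$

Take $g=\lfloor e^{x_s+1}\rfloor$, so that $\mathcal H_g\ge\ln(g+1)\ge x_s+1$. With $a=\lambda/(eD)<0.26$, we obtain $x_s-x_{s-1}\ge ae^{-x_s}$. Consequently
$$e^{x_s}-e^{x_{s-1}}\ge e^{x_s}\big(1-\exp(-ae^{-x_s})\big)\ge a-\tfrac12a^2\ge0.87a.$$
There are at least $K/2$ values of $s$ in $[D,K]$, and $\lambda\ge p$. Summing gives $e^{x_K}\ge1+\rho/7$. Hence $\lambda/d\ge\ln(1+\rho)-\ln7$, and $\ln 7<2$. ∎

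## Appendix D: Proof of Theorem 4

The upper bound follows from (1) and from (2) with $g=K$.

For the lower bound, use the $2\min(M,N)$ real streams that end at the receiver. Fix $\delta\in(0,1)$ and put
$$v=w+1,\qquad \kappa=\lceil(1-\delta)pv\rceil,\qquad j=\Big\lceil\frac{2\ln(3K/\delta)}{\delta^2pv}\Big\rceil.$$
Let $\Delta=P^{\delta/4}$, and choose a prime $Q$ between $\frac12P^{(1-\delta)/2}$ and $P^{(1-\delta)/2}$. For large $P$ there is a $\kappa\times v$ Vandermonde matrix $\Phi$ over $\mathbb F_Q$ in which any $\kappa$ columns are independent.

Divide time into blocks of $v$ slots, and group the blocks into frames of $j$. At the start of a block, each user knows its own states throughout that block.

In each frame, user $k$ has a vector $u_k\in\mathbb F_Q^\kappa$ to send. It waits for the first block in which it has at least $\kappa$ active slots. There it sends $\Delta x_k$, where $x_k\in\{0,\dots,Q-1\}^v$ is supported on its active slots and satisfies $\Phi x_k=u_k$. The power per stream is at most $P^{1-\delta/2}$, so the constraint holds for large $P$.

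The receiver rounds its outputs, applies $\Phi$ to each block, and adds over the frame. The result is $\sum_ku_k$, unless a rounding error occurs or some user finds no suitable block. By the Chernoff bound, the latter has probability at most $K\exp(-\delta^2pvj/2)\le\delta/3$. These failure events do not depend on the data and are independent across frames. For large $P$, their total probability per frame is below $\delta/2$.

Encode each of the $\kappa$ coordinates across frames with a common linear code of relative distance $\delta$. The Gilbert–Varshamov bound provides such codes with asymptotic rate at least $1-\delta-1/\log Q$. The sum of the codewords is a codeword, and it is decoded with probability tending to $1$. Using base-$\lfloor Q/K\rfloor$ digits of the messages as information symbols prevents wraparound, so the integer sum is recovered. Letting $P\to\infty$,
$$d\ge(1-\delta)^3\,\frac{p\min(M,N)}j.$$

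Taking $\delta=\frac12$ gives the claimed order. If $w/\ln K\to\infty$, then eventually $j=1$ for every fixed $\delta$. Together with (1), this gives $d\to pM$ when $M\le N$. ∎

## Appendix E: Proof of Theorem 5

Theorem 2 with $g=\lfloor K/\ln K\rfloor$ gives $\limsup_{K\to\infty}d\ln K\le\mu\gamma$.

For the other direction, apply Lemma 2 and (11). Letting $P\to\infty$ and then $\delta\to0$ gives, for every $j$,
$$d\ge\frac{\mu(1-2\beta)}{j+\mu}.$$

Fix $0<\gamma'<\gamma''<\gamma$ and take $j=\lceil\ln K/\gamma'\rceil$. By monotone convergence, $(1-\mathbb E(1-\Lambda)^z)/z\to\gamma$ as $z\downarrow0$. Hence some $z\in(0,1)$ satisfies $\mathbb E(1-\Lambda)^z\le e^{-z\gamma''}$. Using $\ln(1+x)\le x^z/z$, and then Jensen's inequality given the activity levels,
$$\beta\ln2\le\frac{\mathbb EJ^z}z\le\frac{K^z\big(\mathbb E(1-\Lambda)^z\big)^j}z\le\frac{K^{z(1-\gamma''/\gamma')}}z\longrightarrow0.$$
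Thus $\liminf_{K\to\infty}d\ln K\ge\mu\gamma'$. Letting $\gamma'\uparrow\gamma$ completes the proof. ∎
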